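\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\pfdr}{\mathrm{pFDR}}
\newcommand{\pfnr}{\mathrm{pFNR}}
\newcommand{\run}{\mathrm{run}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\title{\bf\Large Asymptotically optimal sequential pFDR control at every deadline}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The positive false discovery rate (pFDR) conditions on there being a discovery to report. At time $n$, a sequential experiment has one only if it has already stopped. We ask whether the pFDR and its type~2 analog can be controlled under this conditioning for all $n$, and at what cost. The gap rule, which He and Bartroff (2021) showed to be asymptotically optimal for ordinary pFDR control, can have a pFDR tending to~$1$ at a deadline. For arbitrary prior information on the set of signals, we construct a ``balanced gap rule'' whose error rates are controlled conditionally on the exact stopping time. At error levels $e^{-\kappa}$, its expected sample size is within $O(\log\kappa)$ of the optimum under every signal set simultaneously, and this order cannot be improved in general. The optimum is, to first order, the value of a convex program. For Gaussian streams with a known number of signals, it has the order of the geometric mean of the ordinary optimum and the worst-case ordinary optimum, so the price of conditioning can be arbitrarily large. Without prior information it has a closed form in R\'enyi divergences.
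\end{abstract}

\section{Introduction}

In sequential multiple testing, $J$ data streams are observed until each can be classified as noise or signal with prescribed error rates. The theory is well developed when all streams are stopped at a common time $T$. Song and Fellouris (2017) proved that their gap and gap-intersection rules minimize the expected sample size to first order under familywise error control, when the number of signals is known or bounded. He and Bartroff (2021) extended this to a class of metrics that includes the false discovery rate (FDR) and the pFDR of Storey (2002). Liu and Song (2026) showed that, for familywise and FDR control, the excess over the optimum is bounded.

The pFDR differs from the other metrics in being conditional on at least one rejection. In the analysis of He and Bartroff the conditioning disappears, because their rules reject something with probability one. However, they do so only eventually. A reader who sees the studies completed by a certain date, or a sponsor who abandons the unfinished ones, is conditioning on $\{T\le n\}$ for some $n$ that the designer does not know. Truncating a procedure at $n$ cannot increase its FDR, but it can increase its pFDR. This paper asks for the smallest expected sample size at which the pFDR and its type~2 analog, the pFNR, are controlled at \emph{every} deadline.

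We answer the question for every signal class. One procedure is optimal under all signal sets, up to a logarithmic remainder that is unavoidable in general. Conditioning costs nothing, to first order, under the least favorable signal set. Under other signal sets it can cost an arbitrarily large factor, which depends on streams that do not appear in the ordinary optimum.

Conditional error probabilities go back to Kiefer (1977). Berger, Brown and Wolpert (1994) condition sequential tests on a measure of the strength of evidence, and Strickland and Casella (2003) study inference given the stopping stage of a fixed design. Hankin and Bartroff (2024) treat the pFDR for procedures with a truncation point chosen in advance. The closest work is on testing with an inconclusive outcome. For two hypotheses and one fixed sample size, Regula, Lami and Wilde (2024) and Ji and Regula (2025) find the optimal exponents of the errors given a conclusive outcome, even for quantum states. The single-stream quantity \eqref{t1} below is equivalent to the classical case of Ji and Regula's Proposition~3. We know of no earlier result on the optimal sample size when errors are controlled conditionally at all times, or on the effect of more than two hypotheses in that problem.

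Section~\ref{sec:setup} sets up the problem and Section~\ref{sec:gen} solves it for a general signal class. Sections~\ref{sec:m} and~\ref{sec:bds} evaluate the solution when the number of signals is known and when it is bounded. Section~\ref{sec:disc} discusses its scope.

\section{Set up and summary of the approach}\label{sec:setup}

\subsection{Notation and assumptions}

The streams $X^j=(X_1^j,X_2^j,\ldots)$, $j\in[J]$, are independent. Stream $j$ is i.i.d.\ with density $f_0^j$ (noise) or $f_1^j$ (signal). These two laws are distinct and mutually absolutely continuous. Let $\lambda^j(n)$ be the log-likelihood ratio of signal to noise at time $n$. The information numbers
$$I_1^j=E_{f_1^j}\lambda^j(1),\qquad I_0^j=-E_{f_0^j}\lambda^j(1)$$
are assumed finite, and $I_*>0$ is the smallest of them. The R\'enyi divergences of order $1+\theta>1$ are
$$I_1^j(\theta)=\theta^{-1}\log E_{f_1^j}e^{\theta\lambda^j(1)},\qquad I_0^j(\theta)=\theta^{-1}\log E_{f_0^j}e^{-\theta\lambda^j(1)}.$$
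We call the streams \emph{regular} if these are all finite for some $\theta>0$, in which case $I_i^j(\theta)\downarrow I_i^j$ as $\theta\downarrow0$. Regularity is assumed only where stated. Put $r=\max_j\int(f_0^jf_1^j)^{1/2}<1$.

The signal set belongs to a known class $\mP$ of $M\ge2$ subsets of $[J]$. The main examples are $\mP_m=\{A:|A|=m\}$ and $\mP_{\ell,u}=\{A:\ell\le|A|\le u\}$. Under signal set $B$, let $P_B$ be the law of the data and $F_B$ the law of one observation vector. For $B\ne C$, the log-likelihood ratio of $P_B$ to $P_C$ is
$$\lambda_{BC}(n)=\sum_{j\in B\setminus C}\lambda^j(n)-\sum_{j\in C\setminus B}\lambda^j(n).$$
It satisfies $I_{BC}:=E_B\lambda_{BC}(1)\ge I_*$ and $E_Be^{-\lambda_{BC}(1)/2}\le r$.

A procedure $(T,D)$ consists of an a.s.\ finite stopping time $T\ge1$ and a set $D\subseteq[J]$ of rejections determined at time $T$. It may use randomization independent of the data. Under signal set $A$, write $R=|D|$, $V=|D\setminus A|$ and $W=|A\setminus D|$. We shall use Wald's inequality: for an event $G$ determined at time $T$,
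\begin{equation}\label{wald}
I_{AC}\,E_AT\ge P_A(G)\log\{1/P_C(G)\}-\log2.
\end{equation}

Given levels $\alpha,\beta$, let
$$a=|\log\alpha|,\qquad b=|\log\beta|,\qquad \kappa=a\vee b,\qquad \eps=J(\alpha+\beta),$$
and assume $\eps\le1/2$. The evidence needed to report $B$ rather than $C$ is
$$\gamma_{BC}=\max\big\{a\,\mathbf 1\{B\not\subseteq C\},\ b\,\mathbf 1\{C\not\subseteq B\}\big\},$$
and we set
$$\tau_A^0=\max_{C\in\mP\setminus\{A\}}\gamma_{AC}/I_{AC}.$$
Let $\eta_1^A=\min_{j\in A}I_1^j$ and $\eta_0^A=\min_{j\notin A}I_0^j$. Then $\tau_A^0=\kappa/(\eta_0^A+\eta_1^A)$ for $\mP_m$, and $\tau^0_A=\max\{a/\eta_1^A,b/\eta_0^A\}$ for $\mP_{\ell,u}$ when $\ell<|A|<u$. He and Bartroff (2021, Corollaries~3.2 and~4.2) show that the optimal expected sample size under ordinary pFDR/pFNR control is $\sim\tau_A^0$ as $\alpha,\beta\to0$, for $\mP_m$ and for $\mP_{\ell,u}$ with $1\le\ell<u\le J-1$.

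\subsection{Summary of the approach}

The \emph{running} pFDR and pFNR at deadline $n$ are
\begin{align*}
\pfdr_A(n)&=E_A\big(V/R\mid R\ge1,\ T\le n\big),\\
\pfnr_A(n)&=E_A\big(W/(J-R)\mid J-R\ge1,\ T\le n\big).
\end{align*}
Conditional expectations given null events are taken to be $0$. Let $\Delta^{\run}(\alpha,\beta)$ be the class of procedures with $\pfdr_A(n)\le\alpha$ and $\pfnr_A(n)\le\beta$ for all $n$ and all $A\in\mP$.

Following He and Bartroff, we compare these metrics with familywise ones. Let $\Delta^{\le}(\alpha,\beta)$ be the class of procedures with
$$P_A(V\ge1\mid T\le n)\le\alpha,\quad P_A(W\ge1\mid T\le n)\le\beta\qquad\text{for all $n$ and all }A\in\mP.$$
Define the smaller class $\Delta^=(\alpha,\beta)$ by conditioning on $\{T=n\}$ instead. Since $V/R\ge1/J$ when $V\ge1$, and likewise for $W$,
\begin{equation}\label{sandwich}
\Delta^=(\alpha,\beta)\cap\{1\le R\le J-1\text{ a.s.}\}\subseteq\Delta^{\run}(\alpha,\beta)\subseteq\Delta^\le(J\alpha,J\beta).
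\end{equation}
We construct a procedure in $\Delta^=(\alpha,\beta)$ and compare it with the benchmark of the largest class,
$$\mT_A=\inf\{E_AT:(T,D)\in\Delta^\le(J\alpha,J\beta)\}.$$

The idea is as follows. A procedure that usually stops near time $n$ under $A$ will occasionally report $A$ at that time under another set $B$. To keep such errors rare among the runs that have stopped, it must also stop \emph{correctly} under $B$ by time $n$ often enough. These early reports of $B$ create errors under a third set $C$, and so on. The resulting system of inequalities is monotone, and its least solution is best for all signal sets at once.

\section{A general signal class}\label{sec:gen}

Let $U$ be uniform on $(0,1)$, and let $N$ satisfy $P(N=n)=\pi_n:=4/\{n(n+1)(n+2)\}$ for $n\ge1$, so that $EN=2$. They are independent of each other and of the data. Put $\rho_n=\log(M/\pi_n)$. For weights $h\in\mathbb R^{\mP}$ and $B\in\mP$, define the event
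$$S_B(n,h)=\big\{\lambda_{BC}(n)+h_B-h_C\ge\gamma_{BC}+\rho_n+U\ \text{ for all }C\in\mP\setminus\{B\}\big\}.$$
For given $n$ and $h$ these events are disjoint. Let
$$\mH_n=\big\{h:\ P_B(S_B(n,h))\ge e^{-h_B}\text{ for all }B\in\mP\big\}.$$

\begin{lemma}\label{lem:least}
If $\mH_n$ is nonempty, it has a coordinatewise least element $h(n)$, and $P_B(S_B(n,h(n)))=e^{-h_B(n)}$ for every $B$.
\end{lemma}

\noindent\textbf{Proof.} The probabilities are continuous in $h$ because of $U$, so $\mH_n$ is a closed subset of $[0,\infty)^{\mP}$. Let $h',h''\in\mH_n$ and $h=h'\wedge h''$. If $h_B=h'_B$, then $S_B(n,h)\supseteq S_B(n,h')$, and similarly if $h_B=h''_B$. Hence $h\in\mH_n$. It follows that a minimizer of $\sum_Bh_B$ over $\mH_n$ is a least element.

Suppose its inequality for $B$ were strict. Lowering $h_B$ slightly would preserve that inequality and enlarge the other events, contradicting minimality.\qed

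\medskip

This is the usual lattice argument for a least fixed point (Tarski, 1955). Write $S_B(n)=S_B(n,h(n))$ and $q_B(n)=e^{-h_B(n)}$. If $\mH_n$ is empty, put $S_B(n)=\emptyset$ and $q_B(n)=0$. Adding a constant to all the weights does not change the events. Therefore, for any $h$ and any real $\xi$,
\begin{equation}\label{principle}
P_B(S_B(n,h))\ge\xi e^{-h_B}\ \text{ for all }B\quad\Longrightarrow\quad q_B(n)\ge\xi e^{-h_B}\ \text{ for all }B.
\end{equation}

The \emph{balanced gap rule} is
$$T^*=\inf\{n\ge N:\ S_B(n)\text{ occurs for some }B\in\mP\},\qquad D^*=\text{that }B.$$
It is a weighted multihypothesis sequential probability ratio test (see Dragalin, Tartakovsky and Veeravalli, 1999). Its new feature is the choice of weights: at each time, the weight $e^{h_B(n)}$ of a signal set is the reciprocal of the probability, under that set, of meeting its own stopping condition.

\subsection{Main results and their application to pFDR/pFNR control}

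\begin{theorem}\label{thm:main}
For any signal class $\mP$ the following hold.
\begin{enumerate}[(1)]
\item The balanced gap rule belongs to $\Delta^=(\alpha,\beta)$.
\item There is a constant $K$, depending only on an upper bound less than $1$ for $r$, such that for every $A\in\mP$,
$$\mT_A\le E_AT^*\le\mT_A+K\{\log(JM\kappa)+\eps\kappa\}.$$
\item Let $\mP$ be $\mP_m$ or $\mP_{\ell,u}$, with $\emptyset,[J]\notin\mP$. Allow $J$, $\mP$ and the densities to vary as $\alpha,\beta\to0$, with $J=o(\kappa)$, $\eps\to0$, $r$ bounded away from $1$, and bounded information numbers. Then $E_AT^*\sim\mT_A$ uniformly in $A\in\mP$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof.} For part (1), let $B\ne C$ and suppose $\mH_n\neq\emptyset$; otherwise the rule cannot stop at $n$. A change of measure and Lemma~\ref{lem:least} give
\begin{align*}
P_C(T^*=n,D^*=B)&\le E_B\big[e^{-\lambda_{BC}(n)};S_B(n)\big]\\
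&\le e^{-\gamma_{BC}-\rho_n+h_B(n)-h_C(n)}q_B(n)=e^{-\gamma_{BC}}\pi_nq_C(n)/M.
\end{align*}
On the other hand,
$$P_C(T^*=n)\ge P_C(N=n,\ S_C(n))=\pi_nq_C(n).$$
Summing the first bound over $B\not\subseteq C$ gives $P_C(V\ge1\mid T^*=n)\le\alpha$. Summing over $B\not\supseteq C$ gives the type~2 bound. Termination follows from \eqref{ET} and \eqref{tail} below.

For part (2), only the upper bound needs proof. Since $P_A(T^*>n)\le P(N>n)+1-q_A(n)$,
\begin{equation}\label{ET}
E_AT^*\le2+\sum_{n\ge1}\{1-q_A(n)\}.
\end{equation}
Let $\zeta_n=M(Je^{\rho_n+1})^{1/2}$, which is increasing and at most $3J^{1/2}(Mn)^{3/2}$. Markov's inequality for $e^{-\lambda_{BC}(n)/2}$ gives $P_B(S_B(n,0))\ge1-\zeta_ne^{\kappa/2}r^n$ for every $B$. By \eqref{principle}, if $K_1=K_1(r)$ is large enough and $n_0=\lceil K_1(\kappa+\log(JM))\rceil$, then
\begin{equation}\label{tail}
\sum_{n>n_0}\{1-q_A(n)\}\le1.
\end{equation}

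Now take any $(T,D)\in\Delta^\le(J\alpha,J\beta)$ and any $k$ with $P_A(T\le k)>0$. Put $p_B=P_B(T\le k)$, which is positive for all $B$ by absolute continuity. With $G_B=\{T\le k,\ D=B\}$, the error constraints give
\begin{equation}\label{comp}
P_B(G_B)\ge(1-\eps)p_B,\qquad P_C(G_B)\le Je^{-\gamma_{BC}}p_C\quad(C\ne B).
\end{equation}
We use the competitor's own stopping probabilities as weights, $h_B=-\log p_B$. For $n>k$, let $y=\gamma_{BC}+\rho_n+1+h_C-h_B$. Markov's inequality, independence of the observations after time $k$, and the Cauchy--Schwarz inequality give
\begin{align*}
P_B(G_B,\ \lambda_{BC}(n)<y)&\le e^{y/2}r^{n-k}E_B\big[e^{-\lambda_{BC}(k)/2};G_B\big]\\
&\le e^{y/2}r^{n-k}\{P_B(G_B)P_C(G_B)\}^{1/2}\\
&\le (Je^{\rho_n+1})^{1/2}r^{n-k}p_B.
\end{align*}
A union bound over $C$ yields $P_B(S_B(n,h))\ge(1-\eps-\zeta_nr^{n-k})p_B$ for every $B$. By \eqref{principle},
\begin{equation}\label{dom}
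q_A(n)\ge P_A(T\le k)-\eps-\zeta_nr^{n-k}.
\end{equation}
This holds trivially when $P_A(T\le k)=0$, including when $k\le0$.

Let $s$ be the least positive integer with $\zeta_{n_0}r^s\le1/n_0$, so that $s\le K_2(r)\log(JM\kappa)$. Fix $n_1\le n_0$ and insert \eqref{dom}, with $k=n-s$, into the first $n_1$ terms of \eqref{ET}:
\begin{equation}\label{trunc}
E_AT^*\le E_A(T\wedge n_1)+s+\eps n_0+3+\sum_{n>n_1}\{1-q_A(n)\}.
\end{equation}
Taking $n_1=n_0$ and using \eqref{tail} proves part (2).

For part (3), let $C$ be obtained from $A$ by exchanging one signal with one noise stream. Then $\gamma_{AC}=\kappa$ and $I_{AC}$ is bounded. Applying \eqref{wald} to $\{D=A\}$ gives
$$I_{AC}\mT_A\ge(1-\eps)(\kappa-\log J)-\log2.$$
Since $M\le2^J$, the remainder in part (2) is $o(\kappa)$.\qed

\bigskip

From now on $J$, $\mP$ and the densities are fixed. To evaluate $\mT_A$, call $(t,h,(Q_B)_{B\in\mP})$ a \emph{plan for $A$} if $t>0$, $h_A=0$, each $Q_B$ is a law for one observation vector under which all $\lambda^j(1)$ are integrable, and
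\begin{align}
t\,\KL(Q_B\|F_B)&\le h_B&&\text{for all }B,\label{P1}\\
t\,E_{Q_B}\lambda_{BC}(1)+h_B-h_C&\ge\gamma_{BC}&&\text{for all }B\ne C.\label{P2}
\end{align}
Here $\KL$ is the Kullback--Leibler divergence. Informally, under $B$ the procedure stops by time $t$ with probability $e^{-h_B}$, on samples that look as if drawn from $Q_B$. Define
$$\tau_A=\tau_A(a,b)=\inf\{t:\text{ there is a plan for $A$ with this }t\},\qquad a,b\ge0.$$
This is a finite-dimensional convex program. Indeed, $Q_B$ enters \eqref{P2} only through the vector $(tE_{Q_B}\lambda^j(1))_j$, and the infimum of the left side of \eqref{P1} is jointly convex in $t$ and this vector.

\begin{theorem}\label{thm:value}
For every $A\in\mP$,
\begin{equation}\label{range}
\tau_A^0\le\tau_A\le\max_{B\in\mP}\tau_B^0,
\end{equation}
and as $\alpha,\beta\to0$ at arbitrary rates, both $\mT_A$ and $E_AT^*$ equal $\tau_A+o(\kappa)$.
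\end{theorem}

\noindent\textbf{Proof.} In any plan $h\ge0$ and $Q_A=F_A$, so \eqref{P2} gives
\begin{equation}\label{budget}
0\le h_C\le tI_{AC}-\gamma_{AC}\qquad(C\ne A).
\end{equation}
This proves the first inequality in \eqref{range}. The second follows by taking $h=0$ and $Q_B=F_B$.

We next record a stability property. Suppose $(t,h,Q)$ would be a plan if each $\gamma_{BC}$ were reduced by $z\ge0$. Put $t'=t+z/I_*$ and $Q_B'=\{tQ_B+(t'-t)F_B\}/t'$. By convexity of $\KL$, $(t',h,Q')$ is a plan. Hence
\begin{equation}\label{slack}
\tau_A\le t+z/I_*.
\end{equation}
In particular $\tau_A(a,b)$ is Lipschitz. It is also homogeneous of degree one.

\emph{Lower bound.} Fix $\delta\in(0,1)$ and let $k=\lfloor\tau_A-\delta\kappa\rfloor$. Suppose that, along a sequence of levels tending to $0$, some procedure in $\Delta^\le(J\alpha,J\beta)$ has $P_A(T\le k)\ge\delta$. Use the notation of \eqref{comp}, but now put $h_B=-\log P_B(G_B)$. Then $p_C\le2e^{-h_C}$ and $e^{h_A}\le2/\delta$.

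Let $Q_B$ be the average of the laws of the first $k$ observation vectors under $P_B(\cdot\mid G_B)$. Its density with respect to $F_B$ is bounded, so the $\lambda^j(1)$ are integrable. The conditional joint law has divergence at most $h_B$ from $F_B^{\otimes k}$. Superadditivity of $\KL$ with respect to a product measure, and convexity, give $k\,\KL(Q_B\|F_B)\le h_B$. By Jensen's inequality and \eqref{comp},
\begin{align*}
kE_{Q_B}\lambda_{BC}(1)=E_B[\lambda_{BC}(k)\mid G_B]&\ge\log\frac{P_B(G_B)}{P_C(G_B)}\\
&\ge\gamma_{BC}+h_C-h_B-\log(2J).
\end{align*}
Replace $(h_A,Q_A)$ by $(0,F_A)$. This increases the left side of \eqref{P2} for the pairs $(B,A)$. For a pair $(A,C)$ it changes that side by at most
$$h_A+e^{h_A}E_A|\lambda_{AC}(k)-kI_{AC}|,$$
which is $o(\kappa)$ by the $L^1$ law of large numbers, since $k=O(\kappa)$. Now \eqref{slack} gives $\tau_A\le k+o(\kappa)$, a contradiction. Thus eventually $P_A(T\le k)<\delta$ throughout the class, and so $\mT_A\ge\tau_A-o(\kappa)$.

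\emph{Upper bound.} Passing to a subsequence, assume $(a,b)/\kappa\to(a_0,b_0)$. Fix $\delta>0$ and a plan $(t,h,Q)$ for $(a_0,b_0)$ with $t\le\tau_A(a_0,b_0)+\delta$. Put
$$k=\lfloor t\kappa\rfloor,\quad n_1=k+\lceil3\delta\kappa/I_*\rceil,\quad h'_A=\delta,\quad h'_B=\kappa(h_B+\delta)\ \ (B\ne A).$$
Under $\widetilde P_B$, let the first $k$ observation vectors be i.i.d.\ $Q_B$ and the later ones i.i.d.\ $F_B$. By the law of large numbers, with $\widetilde P_B$-probability tending to $1$,
$$\lambda_{BC}(n)\ge\kappa\{tE_{Q_B}\lambda_{BC}(1)+2\delta\}\qquad\text{for all }n\ge n_1\text{ and }C\ne B.$$
Also $h'_B-h'_C\ge\kappa(h_B-h_C-\delta)$, and $\rho_{n_0}=O(\log\kappa)$. So \eqref{P2} implies $\widetilde P_B(S_B(n,h'))\to1$ uniformly over $n_1\le n\le n_0$.

For $B=A$ we have $\widetilde P_A=P_A$, so eventually $P_A(S_A(n,h'))\ge e^{-h'_A}$. For $B\ne A$, the law of large numbers and \eqref{P1} give $\log(d\widetilde P_B/dP_B)\le\kappa(h_B+\delta/2)$ with $\widetilde P_B$-probability tending to $1$. Hence eventually
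$$P_B(S_B(n,h'))\ge\tfrac12e^{-\kappa(h_B+\delta/2)}\ge e^{-h'_B}.$$
By \eqref{principle}, $q_A(n)\ge e^{-\delta}$ for $n_1\le n\le n_0$. Then \eqref{ET} and \eqref{tail} give $E_AT^*\le n_1+\delta n_0+3$. Since $n_0=O(\kappa)$ and $\delta$ is arbitrary, continuity and homogeneity of $\tau_A$ yield $E_AT^*\le\tau_A+o(\kappa)$.\qed

\subsubsection{pFDR/pFNR control at every deadline}

If $\emptyset,[J]\notin\mP$, the balanced gap rule always has $1\le R\le J-1$. Combining \eqref{sandwich} with the two theorems gives the answer to our question.

\begin{corollary}\label{cor:run}
Suppose $\emptyset,[J]\notin\mP$.
\begin{enumerate}[(1)]
\item The balanced gap rule belongs to $\Delta^{\run}(\alpha,\beta)$.
\item For every $A\in\mP$, as $\alpha,\beta\to0$,
$$E_AT^*=\inf_{(T,D)\in\Delta^{\run}(\alpha,\beta)}E_AT+O\big(\log\kappa+(\alpha+\beta)\kappa\big)=\tau_A+o(\kappa).$$
\item Let $\mP$ be $\mP_m$ or $\mP_{\ell,u}$, and suppose $\liminf\tau_A/\tau_A^0>1$. Then no family of procedures with $E_AT\sim\tau_A^0$ controls the running pFDR and pFNR, even at levels $\alpha^{1-o(1)}$ and $\beta^{1-o(1)}$.
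\end{enumerate}
\end{corollary}

Part (3) uses that $\tau_A^0$ has order $\kappa$ in these classes, and that $\tau_A$ is Lipschitz.

\subsubsection{The logarithmic remainder is necessary}

When $a$ and $b$ have the same order, the remainder in Theorem~\ref{thm:main}(2) is $O(\log\kappa)$. Unlike in the unconditional theory of Liu and Song (2026), it cannot be made bounded.

\begin{proposition}\label{prop:sharp}
Let $J=2$, $A=\{1\}$, $C=\{2\}$, $\mP=\{A,C\}$ and $\alpha=\beta\to0$. Suppose the $\lambda^j(1)$ are bounded and $I_{AC}<I_{CA}$. If $(T,D)\in\Delta^=(\alpha,\alpha)$ and $E_AT\le\mT_A+o(\log\kappa)$, then $E_CT\ge\mT_C+\kappa^{1-o(1)}$.
\end{proposition}

\noindent\textbf{Proof.} Write $I=I_{AC}$ and $I'=I_{CA}$. We first show that $\mT_A\le\kappa/I+O(1)$. Fix $0<\delta<I'/I-1$ and put $k=\lfloor\kappa/I-\kappa^{2/3}\rfloor$. Let $T'$ be the first $n\ge k$ with $\lambda_{AC}(n)\notin(-(1+\delta)\kappa,\kappa)$, and report $A$ if the upper boundary is crossed and $C$ otherwise. The error probabilities are at most $\alpha$ under $C$ and $\alpha^{1+\delta}$ under $A$. Moreover $P_C(T'=k)\to1$, and $P_A(T'=k)=e^{-o(\kappa)}$ by Cram\'er's theorem. So this procedure is eventually in $\Delta^\le(2\alpha,2\alpha)$. Wald's identity and Hoeffding's inequality give
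$$I\,E_AT'\le\kappa+O(1)+E_A(\lambda_{AC}(k)-\kappa)^+=\kappa+O(1).$$

Now fix $2/(I+I')<x_1<x_2<1/I$ and put $n_i=\lfloor x_i\kappa\rfloor$. For $Ix_2<y<1$,
$$P_A(T\le n_2,\ D=A)\le P_A(\lambda_{AC}(n_2)>y\kappa)+e^{y\kappa}\alpha,$$
which is exponentially small in $\kappa$. Hence $G=\{T>n_2,\ D=A\}$ has $P_A$-probability exponentially close to $1$. By \eqref{wald} and the hypothesis on $E_AT$, we get $P_C(G)\ge\alpha\kappa^{-o(1)}$. Membership in $\Delta^=(\alpha,\alpha)$ gives $P_C(G)\le\alpha P_C(T>n_2)$. Therefore $P_C(T>n_2)\ge\kappa^{-o(1)}$.

Finally, take $h_C=0$ and $h_A=\kappa(I'-I)/(I'+I)$. With $t_0=2\kappa/(I+I')$,
\begin{align*}
S_A(n,h)&\supseteq\{\lambda_{AC}(n)\ge t_0I+\rho_n+1\},\\
S_C(n,h)&\supseteq\{\lambda_{CA}(n)\ge t_0I'+\rho_n+1\}.
\end{align*}
Hoeffding's inequality and \eqref{principle} give $q_C(n)\ge1-e^{-\delta' n}$ for some $\delta'>0$, all $n\ge n_1$ and large $\kappa$. Enlarging $K_1$ so that $n_1\le n_0$, we obtain from \eqref{trunc} that $\mT_C\le E_C(T\wedge n_1)+O(\log\kappa)$. The claim follows because
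$$E_CT\ge E_C(T\wedge n_1)+(n_2-n_1)P_C(T>n_2).\qed$$

\subsection{A variational formula}

To compute $\tau_A$ we use a standard form of entropy duality; compare Ahmadi-Javid (2012).

\begin{lemma}\label{lem:psi}
Let $Z$ be integrable under a law $F$. Let $\psi(g)$ be the supremum of $E_QZ$ over laws $Q$ with $Z\in L^1(Q)$ and $\KL(Q\|F)\le g$. Then for $g\ge0$,
$$\psi(g)\le\inf_{\theta>0}\theta^{-1}\{g+\log E_Fe^{\theta Z}\},$$
with equality when $g>0$.
\end{lemma}

\noindent\textbf{Proof.} The Gibbs variational formula says that $\log E_Fe^{\theta Z}=\sup_{g\ge0}\{\theta\psi(g)-g\}$, which gives the inequality. For equality, suppose $g_0>0$ and $\psi(g_0)<\infty$. The function $\psi$ is concave and nondecreasing, so it has a supergradient $\nu\ge0$ at $g_0$. If $1/\theta>\nu$, then $\theta^{-1}\log E_Fe^{\theta Z}\le\psi(g_0)-\nu g_0$. Let $1/\theta\downarrow\nu$.\qed

\section{Number of signals known exactly}\label{sec:m}

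Let $\mP=\mP_m$ with $1\le m\le J-1$, so that every $\gamma_{BC}$ equals $\kappa$. Write $\eta^A=\eta_0^A+\eta_1^A$ and $\eta_*=\min_{B\in\mP_m}\eta^B$. The ordinary optimum is $\kappa/\eta^A$, and its worst case is $\kappa/\eta_*$. The \emph{gap rule} stops when the $m$th largest $\lambda^j(n)$ exceeds the next one by at least $c=\kappa+\log\{m(J-m)\}$, and rejects the top $m$ hypotheses. By \emph{Gaussian streams} we mean that $f_0^j=N(0,1)$ and $f_1^j=N(\mu_j,1)$.

\subsection{Main result}

\begin{theorem}\label{thm:m}
Let $A\in\mP_m$.
\begin{enumerate}[(1)]
\item If $(f_0^j,f_1^j)$ does not depend on $j$, the gap rule belongs to $\Delta^=(\alpha,\beta)$, and $\tau_A=\kappa/\eta^A$.
\item If the streams are regular and $I_0^j=I_1^j$ for each $j$, then $\tau_A=\kappa/\eta^A$ if and only if $\eta^A=\eta_*$.
\item For Gaussian streams,
$$\frac{1}{\sqrt6}\,\frac{\kappa}{\sqrt{\eta^A\eta_*}}\le\tau_A\le\sqrt J\,\frac{\kappa}{\sqrt{\eta^A\eta_*}}.$$
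\end{enumerate}
\end{theorem}

Thus, in the setting of part (2), the ordinary optimum survives conditioning only at the least favorable signal sets. By part (3) the ratio $\tau_A/\tau_A^0$ is unbounded as the means vary, already for $J=3$.

\medskip

\noindent\textbf{Proof.} Part (1) is a familiar invariance argument. If the gap rule errs at time $n$, then $\lambda_{BA}(n)\ge c$ for one of the $m(J-m)$ sets $B$ obtained from $A$ by a single exchange. For each of them,
$$P_A(T=n,\ \lambda_{BA}(n)\ge c)\le e^{-c}P_B(T=n)=e^{-c}P_A(T=n),$$
because the law of $T$ is the same under all signal sets. Summing over $B$ proves the first claim, and \eqref{range} gives the second.

For the remaining parts, write $I^{[j]}=I_0^j=I_1^j$ and label the streams so that $I^{[1]}\le I^{[2]}\le\cdots$. Then $\eta_*=I^{[1]}+I^{[2]}$. If $\eta^A=\eta_*$, then \eqref{range} gives $\tau_A=\kappa/\eta^A$, which satisfies both claims.

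Suppose that $\eta^A>\eta_*$. Then streams $1$ and $2$ are both signal or both noise under $A$. Let $k$ be the first stream of the other kind, so that $\eta^A=I^{[1]}+I^{[k]}$. Consider
$$B=A\triangle\{1,k\},\qquad C=A\triangle\{2,k\}.$$
Both belong to $\mP_m$, and $I_{BC}=I_{CB}=\eta_*$.

For part (2), let $I_{BC}(\theta)=\theta^{-1}\log E_Be^{\theta\lambda_{BC}(1)}$. In any plan, \eqref{P1}, \eqref{P2}, \eqref{budget} and Lemma~\ref{lem:psi} give
$$\kappa\le tI_{BC}(\theta)+(1+1/\theta)h_B\le tI_{BC}(\theta)+(1+1/\theta)(t\eta^A-\kappa).$$
If $\tau_A=\kappa/\eta^A$, letting $t\downarrow\tau_A$ and then $\theta\downarrow0$ gives $\eta^A\le\eta_*$, a contradiction.

For part (3), we have $I_{BC}(\theta)=I_{CB}(\theta)=(1+\theta)\eta_*$. Lemma~\ref{lem:psi} therefore gives
$$tE_{Q_B}\lambda_{BC}(1)\le t\eta_*+2\sqrt{t\eta_*h_B},$$
and the same with $B$ and $C$ interchanged. By \eqref{budget}, $(h_B+h_C)/2\le t\bar\eta-\kappa$, where $\bar\eta=I^{[k]}+\eta_*/2$ lies in $[\eta_*,3\eta^A/2]$. Averaging \eqref{P2} for the pairs $(B,C)$ and $(C,B)$, we find
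$$\kappa\le t\eta_*+2\sqrt{t\eta_*(t\bar\eta-\kappa)}.$$
So either $t\eta_*\ge\kappa$ or $(\kappa+t\eta_*)^2\le4t^2\eta_*\bar\eta$. In both cases
\begin{equation}\label{gausslow}
t\ge\frac{\kappa}{2\sqrt{\eta_*\bar\eta}-\eta_*}\ge\frac{\kappa}{\sqrt{6\eta^A\eta_*}}.
\end{equation}

For the upper bound, take $t=\kappa\sqrt{J/(\eta^A\eta_*)}$ and $w=\sqrt{\eta^A/\eta_*}$. For every $B\ne A$ put $h_B=t\eta^A-\kappa=\kappa(w\sqrt J-1)$. Obtain $Q_B$ from $F_B$ by shifting the mean of $\lambda^j(1)$ by $\kappa/t$ for each $j\ge2$, upward if $j\in B$ and downward otherwise. Two distinct sets in $\mP_m$ differ in some stream $j\ge2$, so \eqref{P2} holds for $B\ne A$. It holds for $B=A$ because $I_{AC}\ge\eta^A$. Since $\lambda^j(1)$ has variance $2I^{[j]}\ge\eta_*$ for $j\ge2$,
$$t\,\KL(Q_B\|F_B)=\sum_{j\ge2}\frac{\kappa^2}{4tI^{[j]}}\le\kappa w\,\frac{J-1}{2\sqrt J}\le\kappa w(\sqrt J-1)\le h_B.$$
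This is \eqref{P1}.\qed

\subsection{An example in which the gap rule fails}\label{sec:ex}

Take three Gaussian streams with $(\mu_1,\mu_2,\mu_3)=(\frac12,\frac12,2)$ and $m=1$. Let $A=\{3\}$, $B=\{1\}$ and $C=\{2\}$. Then $\eta^A=\bar\eta=17/8$ and $\eta_*=1/4$.

The first bound in \eqref{gausslow} is attained here. Take $h_B=h_C=t\eta^A-\kappa$, and in $Q_B$ shift the means of $\lambda^1(1)$ and $\lambda^2(1)$ apart by equal amounts, as far as \eqref{P1} allows. Define $Q_C$ symmetrically. Then \eqref{P2} holds with equality for $(B,C)$ and $(C,B)$, and it holds for the pairs involving $A$. Hence
$$\tau_A=\frac{4\kappa}{\sqrt{34}-1}\approx0.83\,\kappa,\qquad\text{whereas}\qquad\tau_A^0=\frac{8\kappa}{17}\approx0.47\,\kappa.$$

\begin{proposition}
In this example, the gap rule has $\pfdr_B(\lfloor c/2\rfloor)\to1$ as $c\to\infty$.
\end{proposition}

\noindent\textbf{Proof.} Let $n=\lfloor c/2\rfloor$. Under $P_A$, both $\lambda_{AB}(n)/c$ and $\lambda_{AC}(n)/c$ tend to $17/16>1$, and the error probability is at most $2e^{-c}$. So $P_A(T\le n,\ D=A)\to1$, and a change of measure gives
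$$P_B(T\le n,\ D=A)\ge e^{-(17/16+o(1))c}.$$
Reporting $B$ at a time $k\le n$ requires $\lambda^1(k)-\lambda^2(k)\ge c$. Under $P_B$ this difference is $N(k/4,k/2)$, so
$$P_B(T\le n,\ D=B)\le\sum_{k\le n}e^{-(c-k/4)^2/k}\le ne^{-49c/32}.$$
Since $49/32>17/16$, the conditional probability of a correct report tends to $0$.\qed

\section{Bounds on the number of signals}\label{sec:bds}

Let $\mP=\mP_{\ell,u}$ with $0\le\ell<u\le J$. For each stream define
\begin{equation}\label{t1}
t_1^j=\sup_{\theta\ge0}\frac{(1+\theta)a+\theta b}{(1+\theta)I_1^j+\theta I_0^j(\theta)},\qquad
t_0^j=\sup_{\theta\ge0}\frac{(1+\theta)b+\theta a}{(1+\theta)I_0^j+\theta I_1^j(\theta)}.
\end{equation}
The terms with $\theta=0$ are the ordinary values $a/I_1^j$ and $b/I_0^j$. A term with an infinite denominator is $0$.

\subsection{Main result}

\begin{theorem}\label{thm:lu}
\leavevmode
\begin{enumerate}[(1)]
\item If $\ell<|A|<u$, or if $\ell=0$, $u=J$ and $A$ is arbitrary, then
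$$\tau_A=\max\Big\{\max_{j\in A}t_1^j,\ \max_{j\notin A}t_0^j\Big\}.$$
\item Suppose $(f_0^j,f_1^j)$ does not depend on $j$, and $|A|=\ell\ge1$. Dropping the superscripts $j$,
$$\max\Big\{\frac b{I_0},\ \frac{a+b}{I_0+I_1+\omega_\ell}\Big\}\le\tau_A\le\max\Big\{\frac b{I_0},\ \frac{a+b}{I_0+I_1}\Big\},$$
where $\omega_\ell=I_0\ell^{-1/2}+I_1(\ell^{-1/2})-I_1$. For regular streams $\omega_\ell\to0$ as $\ell\to\infty$. The same bounds hold for $|A|=u\le J-1$, with $a,b$ and the subscripts $0,1$ interchanged, and with $J-u$ in place of $\ell$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof.} For the lower bound in part (1), let $j\in A$ and $B=A\setminus\{j\}\in\mP$. In any plan, \eqref{budget} gives $h_B\le tI_1^j-a$. Condition \eqref{P2} for $(B,A)$ and Lemma~\ref{lem:psi} give $b\le tI_0^j(\theta)+(1+1/\theta)h_B$ for all $\theta>0$. Together these say that $t\ge t_1^j$. The case $j\notin A$ is symmetric.

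For the upper bound, let $t$ exceed the stated maximum. For $j\in A$ put $h^j=tI_1^j-a>0$. By \eqref{t1},
$$tI_0^j(\theta)+(1+1/\theta)h^j\ge bt/t_1^j>b\qquad\text{for all }\theta>0.$$
The equality in Lemma~\ref{lem:psi} then provides a law $Q^j$ with
$$t\,\KL(Q^j\|f_0^j)\le h^j,\qquad -tE_{Q^j}\lambda^j(1)+h^j\ge b.$$
Symmetrically, for $j\notin A$ put $h^j=tI_0^j-b$ and choose $Q^j$ with
$$t\,\KL(Q^j\|f_1^j)\le h^j,\qquad tE_{Q^j}\lambda^j(1)+h^j\ge a.$$
Let $h_B=\sum_{j\in B\triangle A}h^j$. Let $Q_B$ be the product law with factor $Q^j$ for $j\in B\triangle A$ and the same factors as $F_B$ elsewhere. Then \eqref{P1} holds. The left side of \eqref{P2} is a sum over $j\in B\triangle C$, in which each $j\in B\setminus C$ contributes at least $a$ and each $j\in C\setminus B$ at least $b$. So this is a plan.

For the upper bound in part (2), let $t$ be the stated maximum. Take $Q_B=F_B$ and $h_B=(|B|-\ell)(tI_0-b)\ge0$. In \eqref{P2}, each $j\in B\setminus C$ contributes $t(I_0+I_1)-b\ge a$, and each $j\in C\setminus B$ contributes $b$.

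For the lower bound, take any plan and let $B=A\cup\{j\}$ with $j\notin A$. By \eqref{budget}, $0\le h_B\le tI_0-b$, so $t\ge b/I_0$. By \eqref{P1} and superadditivity of $\KL$, for some $i\in A$ the $i$th marginal of $Q_B$ has divergence at most $I_0/\ell$ from $f_1$. Lemma~\ref{lem:psi} with $\theta=\ell^{-1/2}$ gives $E_{Q_B}\lambda^i(1)\le I_1+\omega_\ell$. Condition \eqref{P2} for the pair $(B,B\setminus\{i\})$ now yields
$$a\le t(I_1+\omega_\ell)+tI_0-b.$$
The case $|A|=u$ follows by interchanging signal and noise.\qed

\subsection{The cost of conditioning}

Since $I_0^j(\theta)\ge I_0^j$, we always have $t_1^j\le\max\{a/I_1^j,b/I_0^j\}$. For regular streams, taking $\theta$ small shows that $t_1^j>a/I_1^j$ exactly when $b/I_0^j>a/I_1^j$. Thus, within each stream, the hypothesis that is ordinarily confirmed sooner is the one that is delayed.

For identical streams and $\ell<|A|<u$, both hypotheses occur and conditioning is free to first order. At $|A|=\ell$ it need not be: for large $\ell$, the term $a/(I_0+I_1)$ in He and Bartroff's formula is replaced by $(a+b)/(I_0+I_1)$.

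For Gaussian streams $I_i^j(\theta)=(1+\theta)I_i^j$, and the suprema in \eqref{t1} are maxima of quadratics in $1/(1+\theta)$. This gives the following.

\begin{corollary}
For Gaussian streams, $\alpha\le\beta$ and $1\le\ell<|A|<u\le J-1$,
$$E_AT^*\sim\inf_{(T,D)\in\Delta^{\run}(\alpha,\beta)}E_AT\sim\max\Big\{\frac a{\eta_1^A},\ \frac{(a+b)^2}{4a\,\eta_0^A}\Big\}$$
as $\alpha,\beta\to0$.
\end{corollary}

The ordinary optimum has $b/\eta_0^A$ as its second term. The two second terms agree only when $\alpha=\beta$, and the new one is at least $a/(4\eta_0^A)$ however lenient the type~2 level is.

\section{Discussion}\label{sec:disc}

\subsection*{Summary and extensions}

Controlling the FDR at every deadline requires nothing beyond ordinary FDR control, whereas controlling the pFDR at every deadline changes the first-order sample size. The running pFDR lies outside the class of metrics of He and Bartroff (2021), since Section~\ref{sec:ex} shows that it violates their upper comparison with the familywise error rate. Our results therefore do not settle their question of whether optimal procedures must differ \emph{within} that class.

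The balanced gap rule is randomized, although the lower bounds also cover randomized competitors. Its weights solve a system in $M$ unknowns at each time, which can be large, and we have not studied its computation or its performance at moderate levels. The error bounds in Theorem~\ref{thm:main}(1) use only a change of measure, so they remain valid under dependence within the streams.

\subsection*{The cases $\ell=0$ and $u=J$}

When there are no signals, the pFDR equals $1$ whenever a rejection has positive probability. This is why Corollary~\ref{cor:run} excludes $\emptyset$ and $[J]$. Theorems~\ref{thm:main}(1)--(2) and~\ref{thm:value} have no such restriction. They apply to the FDR and its type~2 analog conditioned on $\{T\le n\}$, or on $\{T=n\}$, because the corresponding classes lie between $\Delta^=(\alpha,\beta)$ and $\Delta^\le(J\alpha,J\beta)$. In particular, Theorem~\ref{thm:lu}(1) solves these problems when there is no prior information.

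\subsection*{Relationship to classification problems}

At a fixed deadline, a sequential procedure is a classifier that may abstain, and our constraints bound its error rates given that it does not. In the example of Section~\ref{sec:ex}, stopping by the deadline is rare under the signal set for which the gap rule fails. This is the kind of situation the pFDR is meant to address, since a user who sees only completed studies cannot tell whether completion was rare. For a procedure in $\Delta^=(\alpha,\beta)$, the probability of any false discovery, given the sample size at which the study ended, is at most $\alpha$ under \emph{every} prior distribution on $\mP$.

\end{document}
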